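\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}

\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\FhatE}{\widehat{F}_n^{\rm E}}
\newcommand{\FhatS}{\widehat{F}_n^{\rm S}}

\begin{document}

\title{Recovering a Distribution Function\\ from Imperfectly Ranked Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that sets of $k$ units from an unknown distribution function $F$ are ranked by noisy, unobserved scores, and that one unit of prescribed rank is measured in each set. We prove that a single rank determines $F$ if the conditional density of the score is known, positive and continuous and has a monotone likelihood ratio. Indeed, the map from $F$ to the distribution of the measured value is then a homeomorphism with respect to the supremum norm. This covers additive errors with a positive log-concave density. With Cauchy errors the map need not be injective.

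For Gaussian errors with unknown positive variance, the model of Dell and Clutter (1972), we construct an estimator of $F$ from two or more ranks which satisfies a functional central limit theorem and is semiparametrically efficient. Here $k$ is fixed, and $F$ is continuous with finite variance, is bounded on each side whose extreme rank is not sampled, and has at least one light tail unless all ranks are sampled. If all ranks are sampled, the new estimator is asymptotically never worse than the stratified estimator, and it is strictly better in every asymptotically unbalanced design.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Ranked set sampling (McIntyre 1952) uses cheap comparisons to decide which units deserve an expensive measurement; see Chen et al.\ (2004) for an overview. Think of a forester who wants to know the distribution of timber volume per tree. She inspects $k$ trees at a time, orders them by eye and fells the one with a rank chosen in advance. If large trees matter most to her, she may use only the two highest ranks. But she will sometimes order the trees wrongly, and she does not know how often. The question is whether such data can be used to estimate the distribution at all, and how accurately.

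To be precise, let $k \ge 2$. Each unit has a value $X \sim F$ and a score $Y$. Given $X = x$, the score has density $q(x,\cdot)$ and distribution function $Q(x,\cdot)$. Throughout, the kernel $q$ is measurable, strictly positive and continuous in its second argument. A set of $k$ independent units is ordered by its scores, and only the value of the unit with rank $r$ is recorded. With $G := \int Q(x,\cdot) \, F(dx)$, this value has distribution
\begin{equation}
\label{eq:model}
	\Gamma_r(F)(dx) \ = \ p_r(x) \, F(dx) ,
	\qquad
	p_r(x) \ := \ \int \beta_r(G(y)) \, q(x,y) \, dy ,
\end{equation}
where $\beta_r(v) := k \binom{k-1}{r-1} v^{r-1} (1-v)^{k-r}$. We identify measures with their distribution functions and abbreviate $F_r := \Gamma_r(F)$. The standard example is the model of Dell and Clutter (1972),
\begin{equation}
\label{eq:DC}
	Y \ = \ X + \tau Z , \qquad Z \sim \mathcal{N}(0,1) \ \text{independent of} \ X .
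\end{equation}
The data are independent observations $X_i \sim F_{R_i}$, $1 \le i \le n$, with fixed ranks $R_i$. Rank $r$ occurs $N_{nr} = n \pi_{nr}$ times, and $\RR$ is the set of ranks in use. The empirical distribution functions of the whole sample and of stratum $r$ are $\Fhat_n$ and $\Fhat_{nr}$.

With perfect ranking, $F_r = B_r \circ F$, where $B_r(v) := \int_0^v \beta_r$. For that case D\"umbgen and Zamanzade (2020) compare the stratified estimator $\FhatS := k^{-1} \sum_r \Fhat_{nr}$ of Stokes and Sager (1988), a likelihood estimator going back to Kvam and Samaniego (1994), and the moment estimator of Chen (2001). The last two allow empty strata and can be far more accurate than the first. In simulations from \eqref{eq:DC} with an unbalanced design, however, both turn out to be biased, and the authors ask for a better understanding of this conflict between efficiency and robustness.

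Earlier work deals with ranking errors mainly in two ways. One may rely on the identity $\sum_r F_r = kF$, as do Presnell and Bohn (1999) and Azizi Kouhanestani et al.\ (2024). This needs all $k$ ranks. Or one may postulate that $F_r$ is a fixed mixture of the $B_s \circ F$, as do Bohn and Wolfe (1994), so that $F_r(x)$ is again a function of $F(x)$ alone. In \eqref{eq:model}, by contrast, $F_r(x)$ depends on all of $F$. It is a biased sampling model, but unlike in Gill et al.\ (1988) the weight $p_r$ is a nonlinear function of the unknown distribution.

The closest result known to us is due to Wu and Xin (2026). They recover distributions from selected outcomes in a discrete choice model whose alternatives may have different distributions, and they also estimate parameters of the selection rule. Their method is a contraction argument, which for three or more unknown distributions requires a quantitative restriction on that rule. We treat identically distributed units and need no such restriction. Cho et al.\ (2024) study a different problem, in which order statistics of noisy measurements of one latent value are observed.

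Section~\ref{sec:identification} contains the identification results. If $q$ is known and has a monotone likelihood ratio, then any one rank determines $F$, for every $F$ and every $k$. In model \eqref{eq:DC} with unknown $\tau$, any two ranks determine $(F,\tau)$ if $F$ is continuous and bounded on one side, for instance if the values are positive. That section also defines an estimator $\FhatE$ and a confidence band with guaranteed coverage. Section~\ref{sec:asymptotics} shows, under conditions on the tails of $F$, that $\FhatE$ is root-$n$-consistent and efficient. So at a fixed positive noise level in model \eqref{eq:DC}, these conditions allow one to have consistency and efficiency together. All proofs are in the appendix.

\section{Identification, estimators and exact inference}
\label{sec:identification}

\paragraph{Known ranking errors.}
For a probability vector $(\pi_r)_{r=1}^k$ we call $\psi := \sum_r \pi_r \beta_r$ the design density. The pooled observations have distribution $\Gamma_\psi(F) := \sum_r \pi_r \Gamma_r(F)$. With the uniformly distributed variable $V := G(Y)$,
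\begin{equation}
\label{eq:posterior}
	\Gamma_\psi(F)(x) \ = \ \int_0^1 \psi(v) \Pr(X \le x \,|\, V = v) \, dv .
\end{equation}
If $0 < F(x) < 1$, the conditional probability lies in $(0,1)$ and has integral $F(x)$. So for strictly decreasing $\psi$, as for the proportions $(10,7,4)/21$ used by D\"umbgen and Zamanzade (2020), the right side is smaller than $\int_0^{F(x)} \psi$. Hence Chen's estimator is inconsistent at every such $x$. To repair it we have to invert $\Gamma_\psi$.

Let $\FF$ be the set of all distribution functions on $\R$, equipped with the supremum norm $\|\cdot\|_\infty$. We say that $q$ has a monotone likelihood ratio (MLR) if $q(x',y)/q(x,y)$ is nondecreasing in $y$ whenever $x < x'$. This holds if $q(x,y) = \varphi(y-x)$ with a positive log-concave density $\varphi$.

\begin{Theorem}[Inversion]
\label{thm:inversion}
{\bf (a)} If $q$ has MLR and the design density $\psi$ is unimodal, then $\Gamma_\psi$ is a homeomorphism of $\FF$ onto itself. In particular this is true for each $\Gamma_r$, $1 \le r \le k$.

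\noindent
{\bf (b)} If $\psi$ is monotone, for instance $\psi = \beta_1$ or $\psi = \beta_k$, then $\Gamma_\psi$ is injective even without MLR.
\end{Theorem}

Thus, if $q$ has MLR and $\psi_n := \sum_r \pi_{nr} \beta_r$ is unimodal, the moment equation $\Gamma_{\psi_n}(\tilde{F}) = \Fhat_n$ has exactly one solution $\tilde{F}$. It is supported by the observations. If $k$ is fixed and the $\pi_{nr}$ converge, it is uniformly consistent for every $F$. Part~(a) is false for general kernels.

\begin{Proposition}[Cauchy errors]
\label{prop:Cauchy}
Let $Y - X$ be standard Cauchy and independent of $X$. For all sufficiently large $k$ and $r = \lceil 0.95\,k \rceil$, the map $\Gamma_r$ is not injective.
\end{Proposition}

\paragraph{Unknown noise level.}
In model \eqref{eq:DC} we write $\theta = (F,\tau)$, $\Gamma_r(\theta)$ and $p_r(x;\theta)$. Perfect and random ranking are included by setting $\Gamma_r(F,0) := B_r \circ F$ and $\Gamma_r(F,\infty) := F$. We call $F$ bounded above or below if its support is. We say that $F$ has a light right tail if
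\[
	\liminf_{x \to \infty} \frac{1 - F(x+1)}{1 - F(x)} \ = \ 0 \qquad (0/0 := 0) ,
\]
and define a light left tail by reflection. Gaussian distributions have light tails, and every distribution on $[0,\infty)$ has a light left tail.

\begin{Theorem}[Two ranks]
\label{thm:two}
In model \eqref{eq:DC} let $F$ be continuous, $0 < \tau < \infty$ and $\#\RR \ge 2$. Suppose that
{\rm (i)} $F$ is bounded above or below, or
{\rm (ii)} $\{1,k\} \subset \RR$ and $F$ has a light tail, or
{\rm (iii)} $\RR = \{1,\ldots,k\}$.
If $\tilde{\theta} \in \FF \times [0,\infty]$ satisfies $\Gamma_r(\tilde{\theta}) = \Gamma_r(\theta)$ for all $r \in \RR$, then $\tilde{\theta} = \theta$.
\end{Theorem}

\paragraph{Construction of the estimator.}
We first linearize the model. Let $\kappa_r(x,x')$ be $k(k-1)$ times the probability that the first unit of a set gets rank $r$, given that the first two units have values $x$ and $x'$. For a function $h$ and a number $b$ put
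\[
	K_r h \ := \ \int \kappa_r(\cdot,x') h(x') \, F(dx') ,
	\qquad
	D_r(h,b) \ := \ p_r h + K_r h + b \, \dot{p}_r ,
\]
where $\dot{p}_r := \partial p_r / \partial\tau$. If $h$ is bounded and $\int h \, dF = 0$, then $D_r(h,b)$ is the $F$-density of the derivative of $\Gamma_r$ at $t = 0$ along the path
\begin{equation}
\label{eq:path}
	t \ \mapsto \ \bigl( (1 + th) F, \ \tau + tb \bigr) .
\end{equation}

The estimator follows Le Cam's one-step scheme. Among all distributions with support $\{X_1,\ldots,X_n\}$ and all noise levels in $(0,\infty)$, choose $\check{\theta} = (\check{F},\check{\tau})$ measurably so as to minimize
\[
	\max_{r \in \RR} \, \bigl\| \Fhat_{nr} - \Gamma_r(\check{\theta}) \bigr\|_\infty
\]
up to $1/n$. A check marks quantities evaluated at $\check{\theta}$. With $\eta_n := 1/\log n$, let $(\hat{h},\hat{b})$ minimize
\begin{equation}
\label{eq:WLS}
	\sum_{r \in \RR} \pi_{nr} \int
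		\frac{\bigl( d\Fhat_{nr}/d\check{F} - \check{p}_r - \check{D}_r(h,b) \bigr)^2}
		     {\check{p}_r + \eta_n} \, d\check{F} .
\end{equation}
This is a linear least squares problem with $n+1$ unknowns. Finally,
\[
	\FhatE(x) \ := \ \check{F}(x)
		+ \int \bigl( 1_{(-\infty,x]} - \check{F}(x) \bigr) \hat{h} \, d\check{F} .
\]
If the error distribution is known, the parameters $\tau$ and $b$ are omitted here and in what follows.

\paragraph{Confidence bands.}
Let $J$ be a closed interval known to carry $F$, possibly $J = \R$. Let $\mathcal{C}_n$ consist of all distributions $\tilde{F}$ on $J$ such that for some $\tilde{\tau} \in [0,\infty]$,
\[
	\bigl\| \Fhat_{nr} - \Gamma_r(\tilde{F},\tilde{\tau}) \bigr\|_\infty^2
	\ \le \ \frac{\log(2 \, \#\RR / \alpha)}{2 N_{nr}}
	\quad\text{for all} \ r \in \RR .
\]
By Massart's (1990) inequality, $\Pr(F \in \mathcal{C}_n) \ge 1 - \alpha$ for every sample size and every noise level. The pointwise envelope of $\mathcal{C}_n$ is therefore a confidence band. Its width is bounded in the next section.

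\section{Asymptotic considerations}
\label{sec:asymptotics}

Let $k$, $\RR$, $F$ and the error distribution be fixed, and let $\pi_{nr} \to \pi_r > 0$ for $r \in \RR$. We assume:
\begin{itemize}
\item[(A)] $F$ is continuous with finite variance. It is bounded below if $1 \notin \RR$, and bounded above if $k \notin \RR$.
\end{itemize}
Accordingly, $J$ is a closed interval carrying $F$ which is bounded below if $1 \notin \RR$ and bounded above if $k \notin \RR$. The estimators do not use $J$. In addition we assume one of the following two conditions:
\begin{itemize}
\item[(K)] $q(x,y) = \varphi(y-x)$ with a known, positive and log-concave density $\varphi$.
\item[(U)] Model \eqref{eq:DC} holds with unknown $\tau \in (0,\infty)$, and $\#\RR \ge 2$. Unless $\RR = \{1,\ldots,k\}$, at least one tail of $F$ is light.
\end{itemize}
For example, if the values are positive, continuously distributed and of finite variance, then in model \eqref{eq:DC} conditions (A) and (U) hold for every design which uses rank $k$ and at least one other rank.

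\begin{Theorem}[Rate of convergence]
\label{thm:rate}
Assume {\rm (A)} and either {\rm (K)} or {\rm (U)}. Then $\|\check{F} - F\|_\infty$ and $\sup_{\tilde{F} \in \mathcal{C}_n} \|\tilde{F} - F\|_\infty$ are of order $O_p(n^{-1/2})$, where $\sup\emptyset := 0$. Under {\rm (U)}, so is $\check{\tau} - \tau$.
\end{Theorem}

\paragraph{Linear expansion and limit theorem.}
Let $\HH := L^2(F) \times \R$ with its usual inner product, and let $A_r := p_r^{-1} D_r$. The number $A_r(h,b)(x)$ is the conditional expectation of the sum of $h(X) + b(Z^2 - 1)/\tau$ over the $k$ units of a set, given that the unit with rank $r$ has value $x$. Hence $A_r$ is a bounded operator from $\HH$ to $L^2(F_r)$, and $A_r(h,b)$ is the score of the path \eqref{eq:path} in stratum $r$. Put
\[
	\II \ := \ \sum_{r \in \RR} \pi_r A_r^* A_r ,
	\qquad
	\chi_x \ := \ \bigl( 1_{(-\infty,x]} - F(x), \, 0 \bigr) \ \in \ \HH .
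\]

\begin{Theorem}[Asymptotic distribution and efficiency]
\label{thm:CLT}
Assume {\rm (A)} and either {\rm (K)} or {\rm (U)}. Then $\II$ has a bounded inverse. With $\xi_{rx} := A_r \II^{-1} \chi_x$, for each $x \in \R$,
\[
	\sqrt{n} \bigl( \FhatE(x) - F(x) \bigr)
	\ = \ \frac{1}{\sqrt{n}} \sum_{i=1}^n \xi_{R_i x}(X_i) + o_p(1) .
\]
The process $\sqrt{n} (\FhatE - F)$ converges in distribution in $\ell_\infty(\R)$ to a centered Gaussian process with covariance function
\[
	\Sigma^{\rm E}(x,x') \ := \ \langle \chi_x, \II^{-1} \chi_{x'} \rangle .
\]
The estimator $\FhatE(x)$ is regular along the paths \eqref{eq:path}, and the limit distribution of any regular estimator of $F(x)$ is a convolution of $\mathcal{N}(0,\Sigma^{\rm E}(x,x))$ with some probability measure.
\end{Theorem}

\paragraph{Relative asymptotic efficiency.}
If all ranks are used, the stratified estimator has asymptotic covariance function
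\[
	\Sigma^{\rm S}(x,x') \ = \ \sum_{r=1}^k
		\frac{F_r(\min\{x,x'\}) - F_r(x) F_r(x')}{k^2 \pi_r} .
\]

\begin{Corollary}[Comparison with the stratified estimator]
\label{cor:comparison}
In model \eqref{eq:DC} with unknown $\tau \in (0,\infty)$, let $F$ be continuous with finite variance and $\RR = \{1,\ldots,k\}$. Then $\Sigma^{\rm S} - \Sigma^{\rm E}$ is positive semidefinite. Unless $\pi_1 = \cdots = \pi_k$,
\[
	\Sigma^{\rm E}(x,x) \ < \ \Sigma^{\rm S}(x,x)
	\quad\text{whenever} \ 0 < F(x) < 1 .
\]
\end{Corollary}

\section*{Conclusions and future research}

Ranking errors do not force one to sample all ranks. With a known MLR kernel, one rank determines $F$, just as it does under perfect ranking. In the Dell--Clutter model a second rank makes up for an unknown noise level, and under (A) and (U) the information bound is attained.

Several questions remain. Our asymptotics are for fixed $\tau > 0$ and are not claimed to be uniform as $\tau \downarrow 0$. We do not know whether Theorem~\ref{thm:two} holds for all continuous $F$ and all pairs of ranks, or whether unimodality is needed in Theorem~\ref{thm:inversion}. The pilot $\check{\theta}$ is defined by a nonlinear optimization problem. Its computation and the behavior of $\FhatE$ in small samples have not been studied here.

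\section*{Appendix}

Two standard facts are used repeatedly. If a finite signed measure $\mu$ has total mass zero, then
\begin{equation}
\label{eq:parts}
	\Bigl| \int \xi \, d\mu \Bigr| \ \le \ \TV(\xi) \, \|\mu\|_\infty ,
\end{equation}
where $\TV(\xi)$ is the total variation of the function $\xi$ and $\|\mu\|_\infty := \sup_x |\mu((-\infty,x])|$. Secondly, in a family with MLR the expectation of a nondecreasing function is nondecreasing in the parameter (Lehmann 1955). If $q$ has MLR, this applies to $X$ given $Y$ and to $Y$ given $X$. It still applies to the latter after reweighting by a positive function of $Y$.

We call $\psi : [0,1] \to [0,\infty)$ a \emph{weight} if it is continuous, piecewise continuously differentiable, positive on $(0,1)$, nondecreasing on $[0,v_*]$ and nonincreasing on $[v_*,1]$ for some $v_*$. For monotone $\psi$ we take $v_* \in \{0,1\}$. Every unimodal design density is a weight. For any weight put
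\[
	p_\psi(x) \ := \ \Ex(\psi(V) \,|\, X = x) , \qquad \Gamma_\psi(F) \ := \ p_\psi F .
\]
For small $\eps > 0$, the function $\psi_\eps := \max(\psi,\eps)$ is a weight with the same $v_*$. The set $\{\psi < \eps\}$ consists of at most two intervals at the ends of $[0,1]$, and their total length $\ell(\eps)$ tends to $0$ as $\eps \downarrow 0$.

\begin{Lemma}
\label{lem:basic}
{\bf (a)} If $q$ has MLR and $\psi$ is a weight, then $\|\Gamma_\psi(F) - \Gamma_\psi(\tilde{F})\|_\infty \le C \|F - \tilde{F}\|_\infty$ with $C$ depending on $\psi$ only.

\noindent
{\bf (b)} Let $\psi$ be a design density. If $\Gamma_\psi(F^{(j)})$ converges in $\FF$, where the kernel may depend on $j$, then $(F^{(j)})_j$ has a subsequence which converges in $\FF$.
\end{Lemma}

\begin{proof}
(a) Since $Q(\cdot,y)$ is monotone, \eqref{eq:parts} gives $\|G - \tilde{G}\|_\infty \le \|F - \tilde{F}\|_\infty$. So $\|p_\psi - \tilde{p}_\psi\|_\infty \le \|\psi'\|_\infty \|F - \tilde{F}\|_\infty$. Writing $\psi$ as a difference of nondecreasing functions shows that $\TV(p_\psi) \le 2 \psi(v_*)$. Now apply \eqref{eq:parts} to $p_\psi 1_{(-\infty,x]}$.

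(b) If all $k$ values lie in a set $I$, so does the measured one. Hence $F^{(j)}(I)^k \le \Gamma_\psi(F^{(j)})(I)$. Given $\eps > 0$, choose a finite set $S_\eps$ such that the limit of $\Gamma_\psi(F^{(j)})$ gives mass less than $\eps$ to each component of $\R \setminus S_\eps$. For large $j$ these components have $F^{(j)}$-mass less than $\eps^{1/k}$. Take a subsequence along which $F^{(j)}(s)$ and $F^{(j)}(s-)$ converge for all $s \in \bigcup_{l \ge 1} S_{1/l}$. It is a Cauchy sequence in the complete space $\FF$.
\end{proof}

For a bounded function $h$ with $\int h \, dF = 0$ define
\[
	H(v) \ := \ \Ex \bigl( h(X) 1_{[V \le v]} \bigr) ,
	\qquad
	D_\psi h(x) \ := \ p_\psi(x) h(x) + \Ex \bigl( \psi'(V) H(V) \,\big|\, X = x \bigr) .
\]
Along the path $(1+th)F$, the derivatives of $G$ and $\Gamma_\psi$ at $t = 0$ are $H \circ G$ and $(D_\psi h) F$. In particular, $D_{\beta_r} h = D_r(h,0)$. The next lemma is the key to Theorem~\ref{thm:inversion}. It says that a shift of the unobserved scores at their $v_*$-quantile is detected by a monotone function of the measured value.

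\begin{Lemma}
\label{lem:key}
Let $q$ have MLR, let $F \in \FF$, and let $\psi \ge \eps > 0$ be a weight with $0 < v_* < 1$. There are a nondecreasing function $\xi : \R \to [0,1]$ and a number $\lambda \ge \eps$ such that for all $h$ as above,
\[
	\int \xi \, D_\psi h \, dF \ = \ - \lambda H(v_*) .
\]
\end{Lemma}

\begin{proof}
For a nondecreasing $\xi : \R \to [0,1]$ let $\bar{\xi}(v)$ be a nondecreasing version of $\Ex(\xi(X) \,|\, V = v)$, and define
\[
	O\xi(v) \ := \ \frac{1}{\psi(v)} \cdot
	\begin{cases}
		\int_0^v \psi' \bar{\xi} & \text{if} \ v \le v_* , \\[0.5ex]
		\psi(1) - \int_v^1 \psi' \bar{\xi} & \text{if} \ v > v_* .
	\end{cases}
\]
For $v \le v_*$ this is a weighted average of $0$ and the values of $\bar{\xi}$ to the left of $v$, so $0 \le O\xi(v) \le \bar{\xi}(v)$. For $v > v_*$ it is a weighted average of $1$ and the values to the right of $v$, so $\bar{\xi}(v) \le O\xi(v) \le 1$. On both pieces $(O\xi)' = (\bar{\xi} - O\xi) \psi'/\psi \ge 0$ almost everywhere, and the jump at $v_*$ is nonnegative. Thus $O\xi$ is nondecreasing. By MLR,
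\[
	T\xi(x) \ := \ \Ex \bigl( \psi(V) \, O\xi(V) \,\big|\, X = x \bigr) \big/ p_\psi(x)
\]
is again nondecreasing with values in $[0,1]$. The map $T$ preserves the pointwise order and monotone limits. So its iterates, started at $0$, increase to a function $\xi$ with $T\xi = \xi$. For this $\xi$, Fubini's theorem yields
\begin{align*}
	\int \xi \, D_\psi h \, dF \
	&= \ \Ex \bigl( h(X) p_\psi(X) \xi(X) \bigr) + \int_0^1 \psi' \bar{\xi} H \\
	&= \ \Ex \Bigl( h(X) \Bigl[ \psi(V) \, O\xi(V) + \int_V^1 \psi' \bar{\xi} \Bigr] \Bigr) .
\end{align*}
The square bracket equals $\int_0^1 \psi' \bar{\xi}$ if $V \le v_*$, and $\psi(1)$ otherwise. Since $\Ex h(X) = 0$, the asserted identity holds with $\lambda := \psi(1) - \int_0^1 \psi' \bar{\xi}$. Almost everywhere, $\bar{\xi}$ is the distribution function of a probability measure $\nu$ on $[0,1]$. Hence $\lambda = \int \psi \, d\nu \ge \eps$.
\end{proof}

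\begin{Lemma}
\label{lem:linear}
Let $q$ have MLR, let $\psi$ be a weight, and let $h$ be bounded with $\int h \, dF = 0$. If $D_\psi h = 0$ $F$-almost everywhere, then $h = 0$ $F$-almost everywhere.
\end{Lemma}

\begin{proof}
First we show that $H(v_*) = 0$. This is trivial for $v_* \in \{0,1\}$. Otherwise, since $|H(v)| \le \|h\|_\infty \min(v,1-v)$, Lemma~\ref{lem:key} for $\psi_\eps$ gives
\begin{align*}
	\eps |H(v_*)| \
	&\le \ \int |D_{\psi_\eps} h - D_\psi h| \, dF \\
	&\le \ \|h\|_\infty \int_0^1 (\psi_\eps - \psi) + \int_{\{\psi < \eps\}} |\psi' H|
	\ \le \ 2 \|h\|_\infty \, \eps \, \ell(\eps) ,
\end{align*}
and we let $\eps \downarrow 0$. Hence $H(v) = \int_{v_*}^v \bar{h}$ with $\bar{h}(v) := \Ex(h(X) \,|\, V = v)$. By the hypothesis, Fubini's theorem and unimodality,
\[
	\Ex \bigl( \psi(V) |h(X)| \bigr)
	\ = \ \int p_\psi |h| \, dF
	\ \le \ \int_0^1 |\psi' H|
	\ \le \ \int_0^1 \psi \, |\bar{h}| .
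\]
So $\Ex(|h(X)| \,|\, V) = |\Ex(h(X) \,|\, V)|$ almost surely. As $q > 0$, the conditional distribution of $X$ is equivalent to $F$. Thus $h$ has only one sign, and having mean zero it vanishes.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:inversion}]
All steps except the third assume MLR.

\emph{Step 1: Finite support.}
Let $\psi$ be any weight. The distributions with support $\{x_1,\ldots,x_d\}$ form an open simplex $\Delta$, and $\Gamma_\psi$ maps $\Delta$ into $c\Delta$, where $c := \int_0^1 \psi$. This map is continuously differentiable by dominated convergence, since $V$ has no atoms at the kinks of $\psi$. Its derivative is nonsingular by Lemma~\ref{lem:linear}. It is proper because $\Gamma_\psi(F) \le \psi(v_*) F$. A proper local diffeomorphism between connected manifolds is a covering map, and $c\Delta$ is simply connected. So $\Gamma_\psi : \Delta \to c\Delta$ is a diffeomorphism.

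\emph{Step 2: The quantile $m := G^{-1}(v_*)$ is identified.}
Let $0 < v_* < 1$, and suppose first that $\psi \ge \eps$. For $F, \tilde{F} \in \FF$ write $P := \Gamma_\psi(F)$, $\tilde{P} := \Gamma_\psi(\tilde{F})$ and $\delta := \|P - \tilde{P}\|_\infty$. We claim that
\begin{equation}
\label{eq:quantile}
	\Bigl| \int Q(x,m) \, P(dx) - \int Q(x,\tilde{m}) \, \tilde{P}(dx) \Bigr|
	\ \le \ \bigl( 1 + \psi(v_*)/\eps \bigr) \delta .
\end{equation}
By Lemma~\ref{lem:basic}(a) and strict monotonicity of $G$, both sides are continuous in $(F,\tilde{F})$. So we may assume that $F$ and $\tilde{F}$ have the same finite support. By Step~1, the segment $P_t := (1-t) P + t \tilde{P}$ is the image of a continuously differentiable path from $F$ to $\tilde{F}$. Let $G_t$ and $m_t$ belong to this path. Differentiating $G_t(m_t) = v_*$ and using Lemma~\ref{lem:key} and \eqref{eq:parts}, we get
\[
	G_t'(m_t) \, \Bigl| \frac{dm_t}{dt} \Bigr|
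	\ = \ \Bigl| \frac{\partial G_t}{\partial t}(m_t) \Bigr|
	\ \le \ \frac{\delta}{\eps} .
\]
Moreover,
\[
	\frac{d}{dt} \int Q(x,m_t) \, P_t(dx)
	\ = \ \int Q(x,m_t) \, (\tilde{P} - P)(dx) + \frac{dm_t}{dt} \int q(x,m_t) \, P_t(dx) .
\]
The first term is at most $\delta$ in modulus, and the last integral is at most $\psi(v_*) G_t'(m_t)$. This proves \eqref{eq:quantile}.

Now let $\psi$ be a unimodal design density and $\Gamma_\psi(F) = \Gamma_\psi(\tilde{F}) = P$. Each of $\Gamma_{\psi_\eps}(F)$ and $\Gamma_{\psi_\eps}(\tilde{F})$ is $P$ plus a positive measure of mass at most $\eps \, \ell(\eps)$. Apply \eqref{eq:quantile} to $\psi_\eps$ and let $\eps \downarrow 0$. Then $\int Q(x,m) \, P(dx) = \int Q(x,\tilde{m}) \, P(dx)$, so $m = \tilde{m}$.

\emph{Step 3: Injectivity.}
Let $\Gamma_\psi(F) = \Gamma_\psi(\tilde{F}) = P$. There is an $m \in [-\infty,\infty]$ with $G(m) = \tilde{G}(m) = v_*$. This is trivial for monotone $\psi$ and follows from Step~2 otherwise. What follows is a substitutability argument of the kind used for demand systems by Berry et al.\ (2013). Let $M$ be the largest measure dominated by both $F$ and $\tilde{F}$, and put
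\[
	G^o(y) \ := \ v_* + \int \bigl( Q(x,y) - Q(x,m) \bigr) \, M(dx) .
\]
Then $G^o(y)$ lies between $v_*$ and $G(y)$, and also between $v_*$ and $\tilde{G}(y)$. By unimodality, $p^o(x) := \int \psi(G^o(y)) q(x,y) \, dy$ dominates $p_\psi$ and $\tilde{p}_\psi$. So $P \le p^o F$ and $P \le p^o \tilde{F}$ as measures, whence $P \le p^o M$. Consequently
\[
	1 \ \le \ \int p^o \, dM \ = \ \int_{G^o(-\infty)}^{G^o(\infty)} \psi(v) \, dv .
\]
Since $\psi$ is a probability density which is positive on $(0,1)$, the range of integration has length one. But its length is $M(\R)$. Hence $F = M = \tilde{F}$. This also proves (b).

\emph{Step 4: Homeomorphism.}
By Lemma~\ref{lem:basic}, $\Gamma_\psi$ is continuous and has closed range. The range is dense by Step~1. Continuity of the inverse follows from Lemma~\ref{lem:basic}(b) and injectivity.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:Cauchy}]
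Let $q_0$ and $Q_0$ be the Cauchy density and distribution function, and let $F$ have masses $w$ at $0$ and $1-w$ at $L > 0$. With $v := 0.95$, the equation $G(z+L) = v$ means that
\[
	\frac{w}{1-w} \ = \ \frac{v - Q_0(z)}{Q_0(z+L) - v} .
\]
For large $L$ and $z$ near $1$, this defines $w$ as a strictly decreasing function of $z$. The odds of $X = 0$, given $V = v$, are this ratio times $q_0(z+L)/q_0(z)$. As $L \to \infty$, their logarithmic derivative at $z = 1$ tends to
\[
	- \frac{q_0(1)}{v - Q_0(1)} - \frac{q_0'(1)}{q_0(1)} \ = \ 1 - \frac{5}{2\pi} \ > \ 0 .
\]
So for a suitable $L$ there are $w_1 < w_2$ such that $\Pr(X = 0 \,|\, V = v)$ is larger for $w_1$ than for $w_2$. This probability is continuous in $v$, and $\beta_r$ concentrates at $0.95$ as $k \to \infty$. By \eqref{eq:posterior}, the same strict inequality holds for $\Gamma_r(F)(\{0\})$ if $k$ is large. But the latter is continuous in $w$, with values $0$ at $w = 0$ and $1$ at $w = 1$. So it is not injective in $w$.
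\end{proof}

We turn to model \eqref{eq:DC}. Let $\Pr_x$ refer to a set whose first unit has value $x$. Let $E_r$ be the event that this unit gets rank $r$, and let $\boldsymbol{Z} \in \R^k$ be the vector of standardized errors. Then
\begin{equation}
\label{eq:tauscore}
	p_r(x) = k \, \Pr_x(E_r) ,
	\qquad
	\frac{\tau \dot{p}_r(x)}{p_r(x)} = e_r(x) - k ,
	\qquad
	e_r(x) := \Ex_x \bigl( |\boldsymbol{Z}|^2 \,\big|\, E_r \bigr) .
\end{equation}
Let $\varphi_\tau$ be the density of $\mathcal{N}(0,\tau^2)$. The functions $p_r$, $\dot{p}_r$ and $K_r h$, for $h \in L^1(F)$, are sums of convolutions of bounded functions with $\varphi_\tau$ or $\partial_\tau \varphi_\tau$. So they are real-analytic. If $F$ is continuous, two analytic functions which agree on a set of positive $F$-measure agree on $\R$.

\begin{Lemma}
\label{lem:tails}
{\bf (a)} Let $F$ be bounded above, and let $c_r := (k-r)/(k-r+1)$. As $x \to \infty$,
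\[
	x^{-2} \log p_r(x) \ \to \ - c_r/(2\tau^2)
	\quad\text{and}\quad
	x^{-2} e_r(x) \ \to \ c_r/\tau^2 .
\]
{\bf (b)} Let $F$ have a light right tail. Then $e_1 - e_k$ is unbounded, and so is $p_1(\cdot\,;F,\sigma)/p_1(\cdot\,;F,\tau)$ for any $\sigma > \tau$.
\end{Lemma}

\begin{proof}
(a) The first limit is trivial for $r = k$, so let $r < k$. Choose $c$ with $F(c) = 1$ and $F([-c,c]) > 0$. On $E_r$ there are $k-r$ indices $j$ with $\tau (Z_j - Z_1) \ge x - c$. The average of $k-r$ given differences $\tau(Z_j - Z_1)$ has variance $\tau^2/c_r$, which yields the upper bound. For the lower bound, $E_r$ occurs for large $x$ if the other values lie in $[-c,c]$ and
\[
	\tau Z_1 + c_r x \in [0,1] , \qquad
	\tau Z_j - (1 - c_r) x - c \in [2,3] \ \ (j > r) , \qquad
	|Z_j| \le 1 \ \ (1 < j \le r) .
\]
On this box $\tau^2 |\boldsymbol{Z}|^2 = c_r x^2 + O(x)$. Finally, $\log(\tau^k p_r(x))$ is a convex function of $\tau^{-2}$ with derivative $-\tau^2 e_r(x)/2$. If convex functions converge to a differentiable limit, so do their derivatives. This gives the second limit.

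(b) For each $c > 0$ there is a $c' > 0$ such that
\begin{align*}
	\Pr_x(E_1, \, |\boldsymbol{Z}| \le c) \ &\le \ (1 - F(x - 2\tau c))^{k-1} , \\
	\Pr_x(E_1) \ &\ge \ c' \, (1 - F(x - 2\tau c - 1))^{k-1} .
\end{align*}
As also $\Pr_x(E_1) > 0$, it follows that $\liminf_{x \to \infty} \Pr_x(|\boldsymbol{Z}| \le c \,|\, E_1) = 0$ for every $c$. Hence both $e_1(x)$ and
\[
	\frac{p_1(x;F,\sigma)}{p_1(x;F,\tau)}
	\ = \ \Bigl( \frac{\tau}{\sigma} \Bigr)^k \,
		\Ex_x \Bigl( \exp \bigl( (1 - \tau^2/\sigma^2) |\boldsymbol{Z}|^2/2 \bigr) \,\Big|\, E_1 \Bigr)
\]
are unbounded as $x \to \infty$, whereas $e_k(x) \to k$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:two}]
Fix $r < s$ in $\RR$ and $x$ with $0 < F(x) < 1$. The function $u(v) := \Pr(X \le x \,|\, V = v)$ is strictly decreasing with values in $(0,1)$, and $\beta_s/\beta_r$ is strictly increasing. By \eqref{eq:posterior}, $F_s(x) < F_r(x)$, which excludes $\tilde{\tau} = \infty$. If $F_r(x) = B_r(t)$, then
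\[
	F_s(x) - B_s(t)
	\ = \ \int_0^1 \Bigl( \beta_s - \frac{\beta_s(t)}{\beta_r(t)} \beta_r \Bigr) (u - 1_{[0,t]})
	\ > \ 0 ,
\]
which excludes $\tilde{\tau} = 0$.

So let $0 < \tilde{\tau} < \infty$. By Theorem~\ref{thm:inversion} it suffices to show that $\tilde{\tau} = \tau$. The measures $F$ and $\tilde{F}$ are equivalent, and $d\tilde{F}/dF = p_r/\tilde{p}_r$ for each $r \in \RR$. By analyticity, $\rho := p_r/\tilde{p}_r$ is the same function on all of $\R$ for every $r \in \RR$. By reflection we may assume in (i) and (ii) that the condition concerns the right tail.

In case (i), Lemma~\ref{lem:tails}(a) applies to $F$ and $\tilde{F}$. It gives $(c_r - c_s)(\tau^{-2} - \tilde{\tau}^{-2}) = 0$, and $c_r \ne c_s$.

In case (ii), $\rho = (p_1 + p_k)/(\tilde{p}_1 + \tilde{p}_k)$ is bounded away from $0$ and $\infty$, because $k 2^{2-k} \le \beta_1 + \beta_k \le k$. Since $\tilde{F} = \rho F$, the ratio $p_1(\cdot\,;\tilde{F},\tilde{\tau})/p_1(\cdot\,;F,\tilde{\tau})$ has the same property. So does its product with $\rho$, which is $p_1(\cdot\,;F,\tau)/p_1(\cdot\,;F,\tilde{\tau})$. Lemma~\ref{lem:tails}(b) forces $\tilde{\tau} = \tau$.

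In case (iii), $\tilde{F} = k^{-1} \sum_r F_r = F$, so $\rho \equiv 1$. Counting the units ranked below the first one gives
\begin{equation}
\label{eq:meanrank}
	\sum_{r=1}^k (r-1) p_r(x) \ = \ k(k-1) \Pr \bigl( X + \sqrt{2} \, \tau Z \le x \bigr) .
\end{equation}
So $X + \sqrt{2} \, \tau Z$ and $X + \sqrt{2} \, \tilde{\tau} Z$ have the same distribution. Their characteristic functions near $0$ show that $\tilde{\tau} = \tau$.
\end{proof}

The remaining proofs are written for (A) and (U). Under (K) one replaces $\varphi_\tau$ with $\varphi$, deletes all terms and arguments involving $\tau$ or $b$, and uses Theorem~\ref{thm:inversion} in place of Theorem~\ref{thm:two}. The $p_r$ are positive and continuous with $p_1(-\infty) = p_k(\infty) = k$. So the choice of $J$ ensures that
\begin{equation}
\label{eq:lower}
	\inf_{x \in J} \, \sum_{r \in \RR} p_r(x) \ > \ 0 .
\end{equation}
The adjoint of $D_r : \HH \to L^2(F)$ is
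\[
	D_r^* \xi \ = \ \Bigl( p_r \xi + K_r^* \xi, \ \int \xi \dot{p}_r \, dF \Bigr) ,
	\qquad
	K_r^* \xi \ := \ \int \kappa_r(x,\cdot) \xi(x) \, F(dx) .
\]
The definitions give $K_r 1 = (k-1) p_r$ and $K_r^* 1 = k - p_r$. Hence
\begin{equation}
\label{eq:constants}
	A_r(1,0) \ = \ k , \qquad A_r^* 1 \ = \ D_r^* 1 \ = \ (k,0) .
\end{equation}
Since $\sum_r p_r = k$ and $\sum_r \kappa_r = k(k-1)$, we also have
\begin{equation}
\label{eq:sum}
	\sum_{r=1}^k D_r(h,b) \ = \ k h
	\quad\text{if} \ \int h \, dF = 0 .
\end{equation}

\begin{Lemma}
\label{lem:injective}
If $(h,b) \in \HH$ and $D_r(h,b) = 0$ in $L^2(F)$ for all $r \in \RR$, then $(h,b) = 0$.
\end{Lemma}

\begin{proof}
By \eqref{eq:constants}, $\int h \, dF = 0$. As $K_r h$ and $\dot{p}_r$ are bounded, \eqref{eq:lower} shows that $h$ is essentially bounded. By Lemma~\ref{lem:linear} it suffices to prove that $b = 0$.

The analytic functions $(K_r h + b \dot{p}_r)/p_r$, $r \in \RR$, all equal $-h$ $F$-almost everywhere, so they coincide on $\R$. Moreover $|K_r h|/p_r \le (k-1) \|h\|_\infty$. If $b \ne 0$, then by \eqref{eq:tauscore}, $e_r - e_s$ is bounded for all $r,s \in \RR$. Assumptions (A) and (U) put us in one of the three cases of Theorem~\ref{thm:two}. In cases (i) and (ii) we have a contradiction to Lemma~\ref{lem:tails}. In case (iii), \eqref{eq:sum} gives $h = 0$, so $\dot{p}_r \equiv 0$ for all $r$. By the heat equation, the distribution function in \eqref{eq:meanrank} would then have second derivative zero, which is impossible.
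\end{proof}

Let $\BV$ be the Banach algebra of left-continuous functions on $J$ with finite norm $\|\xi\|_\infty + \TV(\xi)$, and let $\BB := \BV \times \R$. The formulas for $D_r$ and $D_r^*$ make sense pointwise on $J$. For $0 < \eta \le 1$ put
\[
	\II_{n\eta} \ := \ \sum_{r \in \RR} \pi_{nr} D_r^* (p_r + \eta)^{-1} D_r .
\]
For $\tilde{\theta} = (\tilde{F},\tilde{\tau})$ with $\tilde{F}$ carried by $J$ and for $\omega = (h,b) \in \BB$ write
\[
	\|\tilde{\theta} - \theta\| := \|\tilde{F} - F\|_\infty + |\tilde{\tau} - \tau| ,
	\qquad
	[\omega, \tilde{\theta} - \theta] := \int h \, d(\tilde{F} - F) + b (\tilde{\tau} - \tau) .
\]
Constants may depend on $\theta$, $k$, $J$ and $(\pi_r)_r$.

\begin{Lemma}
\label{lem:operators}
Let $\delta := \|\tilde{\theta} - \theta\|$ be small and $n$ large.

\noindent
{\bf (a)} The functions $p_r$ and $\dot{p}_r$ lie in $\BV$, and $K_r$ and $K_r^*$ are bounded from $L^2(F)$ to $\BV$. The differences
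\[
	\tilde{p}_r - p_r \in \BV , \qquad
	\tilde{D}_r - D_r : \BB \to \BV , \qquad
	\tilde{D}_r^* - D_r^* : \BV \to \BB
\]
have norm $O(\delta^{2/3})$.

\noindent
{\bf (b)} For $\xi \in \BV$,
\[
	\int \xi \, d \bigl( \Gamma_r(\tilde{\theta}) - \Gamma_r(\theta) \bigr)
	\ = \ [D_r^* \xi, \tilde{\theta} - \theta] + O \bigl( \|\xi\|_{\BV} \, \delta^{5/3} \bigr) ,
\]
and the same holds with $\tilde{D}_r^*$ in place of $D_r^*$.

\noindent
{\bf (c)} $\II_{n\eta} \ge c > 0$ on $\HH$, uniformly in $n$ and $\eta$. On $\BB$ it is invertible with $\|\II_{n\eta}^{-1}\| = O(\eta^{-2})$.
\end{Lemma}

\begin{proof}
(a) Up to constant factors, each of $p_r$, $\dot{p}_r$, $K_r h$ and $K_r^* h$ is a finite sum of functions
\[
	x \ \mapsto \ \int_{\R^k} 1_S(x + y_1, y_2, \ldots, y_k) \prod_{j=1}^k f_j(y_j) \, dy .
\]
Here $S$ is the set on which the first coordinate has rank $r$, or the set on which the second one has. The factors $f_j$ are of the form $f$, $f * F$ or $f * (hF)$ with $f \in \{\varphi_\tau, \partial_\tau \varphi_\tau\}$. As a function of $x$, the indicator has variation at most $2$. So the integral has $\BV$-norm at most $3 \prod_j \|f_j\|_{L^1}$. This proves the boundedness claims. By multilinearity and \eqref{eq:parts}, the other claims follow from
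\begin{equation}
\label{eq:smoothing}
	\bigl\| \tilde{f} * (h\tilde{F}) - f * (hF) \bigr\|_{L^1}
	\ = \ O \bigl( \|h\|_{\BV} \, \delta^{2/3} \bigr) .
\end{equation}
To verify this, note that $\|\tilde{f} - f\|_{L^1} = O(\delta)$, and let $\|h\|_{\BV} \le 1$. The part of $h(\tilde{F} - F)$ outside $[-L,L]$ has total variation $O(L^{-2} + \delta)$, because $F$ has finite variance. The part inside has a distribution function $U$ with $\|U\|_\infty = O(\delta)$. Its convolution with $f$ is
\[
	y \ \mapsto \ U(L) f(y - L) + \int_{-L}^L U(x) f'(y - x) \, dx ,
\]
with $L^1$-norm $O((1+L)\delta)$. The choice $L = \delta^{-1/3}$ gives \eqref{eq:smoothing}.

(b) Along $\theta_t := \theta + t(\tilde{\theta} - \theta)$, the derivative of $\int \xi \, d\Gamma_r(\theta_t)$ is $[D_r^* \xi, \tilde{\theta} - \theta]$ with $D_r^*$ evaluated at $\theta_t$. Integrate over $t \in [0,1]$ and use (a) and \eqref{eq:parts}.

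(c) Write
\[
	\II_{n\eta}(h,b) \ = \ (a h, 0) + S(h,b) ,
	\qquad
	a \ := \ \sum_{r \in \RR} \pi_{nr} \frac{p_r^2}{p_r + \eta} .
\]
By \eqref{eq:lower}, $a$ is bounded away from $0$ on $J$ and $\|1/a\|_{\BV} = O(1)$, uniformly in $n$ and $\eta$. By (a) and $\|(p_r + \eta)^{-1}\|_{\BV} = O(\eta^{-2})$, the operator $S$ maps $\HH$ to $\BB$ with norm $O(\eta^{-2})$. It is compact on $\HH$, because the kernels $\kappa_r$ are bounded. So $\II_{n\eta}$ is a nonnegative self-adjoint Fredholm operator on $\HH$. It is injective by Lemma~\ref{lem:injective} and hence bounded below. The bound is uniform because $\II_{n\eta}$ increases with the $\pi_{nr}$ and decreases with $\eta$.

Given $(g,b') \in \BB$, solve $\II_{n\eta}(h,b) = (g,b')$ in $\HH$. Then redefine $h$ everywhere on $J$ as $(g - S_1(h,b))/a$, where $S_1$ is the first component of $S$. This yields the unique solution in $\BB$ and the asserted bound.
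\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}]
For $\tilde{F}$ carried by $J$ and $\tilde{\tau} \in [0,\infty]$ let $d(\tilde{\theta}) := \max_{r \in \RR} \|\Gamma_r(\tilde{\theta}) - F_r\|_\infty$.

First, $d(\theta^{(j)}) \to 0$ implies $\|\theta^{(j)} - \theta\| \to 0$. To see this, note that $\Gamma_r(\tilde{F},\tilde{\tau})(x)$ is continuous in $\tilde{\tau} \in [0,\infty]$ by dominated convergence. In particular Lemma~\ref{lem:basic} extends to noise levels $0$ and $\infty$. By its part (b), any subsequence of $(\theta^{(j)})_j$ has a limit point $\tilde{\theta} \in \FF \times [0,\infty]$. By its part (a), $d(\tilde{\theta}) = 0$. So $\tilde{\theta} = \theta$ by Theorem~\ref{thm:two}.

Next let $\omega$ be $(0,1)$ or one of the $\chi_x$. The functions $\xi_r := (p_r + 1)^{-1} D_r \II_{n1}^{-1} \omega$ are uniformly bounded in $\BV$, and $\sum_r \pi_{nr} D_r^* \xi_r = \omega$. Lemma~\ref{lem:operators}(b) and \eqref{eq:parts} give $\delta \le C d(\tilde{\theta}) + C \delta^{5/3}$ for small $\delta = \|\tilde{\theta} - \theta\|$. Consequently
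\begin{equation}
\label{eq:stability}
	\|\tilde{\theta} - \theta\| \ \le \ 2C \, d(\tilde{\theta})
	\quad\text{whenever $d(\tilde{\theta})$ is small enough.}
\end{equation}
Since $\|\Fhat_{nr} - F_r\|_\infty = O_p(n^{-1/2})$, this proves the claim about $\mathcal{C}_n$.

Finally let $\bar{p} := \sum_r \pi_{nr} p_r$, and let $F^o$ be the probability measure proportional to $\bar{p}^{-1} \Fhat_n$. Its support is $\{X_1,\ldots,X_n\}$. As $\|\Fhat_n - \bar{p} F\|_\infty = O_p(n^{-1/2})$ and $\|1/\bar{p}\|_{\BV} = O(1)$, we have $\|F^o - F\|_\infty = O_p(n^{-1/2})$. Comparing $\check{\theta}$ with the candidate $(F^o,\tau)$ shows that $d(\check{\theta}) = O_p(n^{-1/2})$, and \eqref{eq:stability} applies.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:CLT}]
Let $L_n$ denote a power of $\log n$ which may change from line to line, and let $\II_n := \II_{n\eta_n}$. By Theorem~\ref{thm:rate} and Lemma~\ref{lem:operators}(a), $\check{\II}_n - \II_n$ has norm $O_p(L_n n^{-1/3})$ on $\BB$. By part (c) of that lemma, $\check{\II}_n$ is invertible on $\BB$ with probability tending to one. Define
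\[
	\xi_{nrx} \ := \ (p_r + \eta_n)^{-1} D_r \II_n^{-1} \chi_x ,
\]
and let $\check{\xi}_{nrx}$ be the same expression at $\check{\theta}$. Then
\begin{equation}
\label{eq:xi}
	\sup_x \|\xi_{nrx}\|_{\BV} = O(L_n) ,
	\qquad
	\sup_x \|\check{\xi}_{nrx} - \xi_{nrx}\|_{\BV} = O_p(L_n n^{-1/3}) .
\end{equation}

\emph{Linearization.}
Use the normal equations of \eqref{eq:WLS} in the direction $\check{\II}_n^{-1} \check{\chi}_x$, restricted to the observations. Since $\sum_r \pi_{nr} \check{D}_r^* \check{\xi}_{nrx} = \check{\chi}_x$, they give
\[
	\FhatE(x) - \check{F}(x)
	\ = \ \sum_{r \in \RR} \pi_{nr} \int \check{\xi}_{nrx} \,
		d \bigl( \Fhat_{nr} - \Gamma_r(\check{\theta}) \bigr) .
\]
The same identity and Lemma~\ref{lem:operators}(b) show that
\[
	\sum_{r \in \RR} \pi_{nr} \int \check{\xi}_{nrx} \, d \bigl( \Gamma_r(\check{\theta}) - F_r \bigr)
	\ = \ \check{F}(x) - F(x) + O_p(L_n n^{-5/6}) .
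\]
Combining these equations with \eqref{eq:xi} and \eqref{eq:parts}, we obtain, uniformly in $x$,
\begin{equation}
\label{eq:expansion}
	\FhatE(x) - F(x)
	\ = \ \sum_{r \in \RR} \pi_{nr} \int \xi_{nrx} \, d(\Fhat_{nr} - F_r) + O_p(L_n n^{-5/6}) .
\end{equation}

\emph{The limit of $\xi_{nrx}$.}
With $m_{nr} := p_r/(p_r + \eta_n)$ we have $\II_n = \sum_r \pi_{nr} A_r^* m_{nr} A_r$ and $\xi_{nrx} = m_{nr} A_r \II_n^{-1} \chi_x$. Since $0 \le m_{nr} \le 1$ and $m_{nr} \to 1$ pointwise, $\II_n \to \II$ strongly on $\HH$. By Lemma~\ref{lem:operators}(c), $\II \ge c$ and $\II_n^{-1} \to \II^{-1}$ strongly. So $\xi_{nrx} \to \xi_{rx}$ in $L^2(F_r)$, and
\begin{equation}
\label{eq:increments}
	\int (\xi_{nrx} - \xi_{nrx'})^2 \, dF_r \ \le \ C \, |F(x) - F(x')| .
\end{equation}
By \eqref{eq:constants}, $(1,0)$ is an eigenvector of $\II$. It is orthogonal to $\chi_x$ and hence to $\II^{-1} \chi_x$, so $\int \xi_{rx} \, dF_r = 0$. Now \eqref{eq:expansion} yields the asserted expansion. It also yields convergence of the finite-dimensional distributions, with covariances
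\[
	\sum_{r \in \RR} \pi_r \int \xi_{rx} \xi_{rx'} \, dF_r
	\ = \ \langle \chi_x, \II^{-1} \chi_{x'} \rangle .
\]

\emph{Tightness.}
By Koml\'os et al.\ (1975), on a suitable probability space there are Brownian bridges $\mathbb{V}_{nr}$, independent for different $r$, such that
\[
	\bigl\| \sqrt{N_{nr}} (\Fhat_{nr} - F_r) - \mathbb{V}_{nr} \circ F_r \bigr\|_\infty
	\ = \ O_p(n^{-1/2} \log n) .
\]
Integrate by parts in \eqref{eq:expansion} and use \eqref{eq:xi}. Then $\sqrt{n} (\FhatE - F)$ differs uniformly by $o_p(1)$ from the continuous centered Gaussian process
\[
	x \ \mapsto \ - \sum_{r \in \RR} \sqrt{\pi_{nr}} \int \mathbb{V}_{nr} \circ F_r \ d\xi_{nrx} .
\]
By \eqref{eq:increments}, its increments have variance at most $C |F(x) - F(x')|$ for all $n$. The maximal inequality for Gaussian processes (van der Vaart and Wellner 1996, Corollary~2.2.8) gives asymptotic equicontinuity with respect to the totally bounded semimetric $|F(x) - F(x')|^{1/2}$. This proves convergence in $\ell_\infty(\R)$.

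\emph{Efficiency.}
Along a path \eqref{eq:path}, the joint distribution of the $k$ values and $k$ errors $Y - X$ of a set is differentiable in quadratic mean. The measured value is a fixed function of these variables. So its distribution is differentiable in quadratic mean too, with the conditional expectation $A_r(h,b)$ as score (Le Cam and Yang 1988). Hence the experiment is locally asymptotically normal. The derivative of $F(x)$ along the path is
\[
	\langle \chi_x, (h,b) \rangle
	\ = \ \sum_{r \in \RR} \pi_r \int \xi_{rx} \, A_r(h,b) \, dF_r .
\]
Moreover $(\xi_{rx})_r$ lies in the closure of the set of scores, because $\II^{-1} \chi_x$ is orthogonal to $(1,0)$. So it is the efficient influence function. Regularity follows from the expansion and Le Cam's third lemma. The last claim is the convolution theorem (van der Vaart and Wellner 1996, Section~3.11).
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:comparison}]
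The stratified estimator has influence functions $\xi^{\rm S}_{rx} := (1_{(-\infty,x]} - F_r(x))/(k \pi_r)$. If $\int h \, dF = 0$, then by \eqref{eq:constants} and \eqref{eq:sum},
\[
	\sum_{r=1}^k \pi_r \int \xi^{\rm S}_{rx} \, A_r(h,b) \, dF_r \ = \ \langle \chi_x, (h,b) \rangle .
\]
Taking $(h,b) = \II^{-1} \chi_{x'}$, we obtain
\[
	\Sigma^{\rm S}(x,x') - \Sigma^{\rm E}(x,x')
	\ = \ \sum_{r=1}^k \pi_r \int (\xi^{\rm S}_{rx} - \xi_{rx}) (\xi^{\rm S}_{rx'} - \xi_{rx'}) \, dF_r ,
\]
which is positive semidefinite. Suppose that it vanishes at $x' = x$ with $0 < F(x) < 1$. Then $\xi^{\rm S}_{rx} - \xi^{\rm S}_{sx} = \xi_{rx} - \xi_{sx}$ $F$-almost everywhere for all $r$ and $s$. The right side is analytic, because the term $h$ cancels in $A_r(h,b) - A_s(h,b)$. The left side is constant on $(-\infty,x]$ and on $(x,\infty)$, and both sets have positive $F$-measure. So the two constants are equal, which means that $\pi_r = \pi_s$.
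\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Azizi Kouhanestani, M., Zamanzade, E.\ and Goli, S.\ (2024). Statistical inference on the cumulative distribution function using judgment post stratification. arXiv:2405.01072.

Berry, S., Gandhi, A.\ and Haile, P.\ (2013). Connected substitutes and invertibility of demand. \emph{Econometrica} 81, 2087--2111.

Bohn, L.L.\ and Wolfe, D.A.\ (1994). The effect of imperfect judgment rankings on properties of procedures based on the ranked-set samples analog of the Mann--Whitney--Wilcoxon statistic. \emph{J.\ Amer.\ Statist.\ Assoc.} 89, 168--176.

Chen, Z.\ (2001). Non-parametric inferences based on general unbalanced ranked-set samples. \emph{J.\ Nonparametr.\ Statist.} 13, 291--310.

Chen, Z., Bai, Z.\ and Sinha, B.K.\ (2004). \emph{Ranked Set Sampling: Theory and Applications}. Springer.

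Cho, J., Luo, Y.\ and Xiao, R.\ (2024). Deconvolution from two order statistics. arXiv:2403.17777.

Dell, T.R.\ and Clutter, J.L.\ (1972). Ranked set sampling theory with order statistics background. \emph{Biometrics} 28, 545--555.

D\"umbgen, L.\ and Zamanzade, E.\ (2020). Inference on a distribution function from ranked set samples. \emph{Ann.\ Inst.\ Statist.\ Math.} 72, 157--185. arXiv:1304.6950.

Gill, R.D., Vardi, Y.\ and Wellner, J.A.\ (1988). Large sample theory of empirical distributions in biased sampling models. \emph{Ann.\ Statist.} 16, 1069--1112.

Koml\'os, J., Major, P.\ and Tusn\'ady, G.\ (1975). An approximation of partial sums of independent RV's, and the sample DF.\ I. \emph{Z.\ Wahrsch.\ Verw.\ Gebiete} 32, 111--131.

Kvam, P.H.\ and Samaniego, F.J.\ (1994). Nonparametric maximum likelihood estimation based on ranked set samples. \emph{J.\ Amer.\ Statist.\ Assoc.} 89, 526--537.

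Le Cam, L.\ and Yang, G.L.\ (1988). On the preservation of local asymptotic normality under information loss. \emph{Ann.\ Statist.} 16, 483--520.

Lehmann, E.L.\ (1955). Ordered families of distributions. \emph{Ann.\ Math.\ Statist.} 26, 399--419.

Massart, P.\ (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann.\ Probab.} 18, 1269--1283.

McIntyre, G.A.\ (1952). A method for unbiased selective sampling, using ranked sets. \emph{Austral.\ J.\ Agric.\ Res.} 3, 385--390.

Presnell, B.\ and Bohn, L.L.\ (1999). U-statistics and imperfect ranking in ranked set sampling. \emph{J.\ Nonparametr.\ Statist.} 10, 111--126.

Stokes, S.L.\ and Sager, T.W.\ (1988). Characterization of a ranked-set sample with application to estimating distribution functions. \emph{J.\ Amer.\ Statist.\ Assoc.} 83, 374--381.

van der Vaart, A.W.\ and Wellner, J.A.\ (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

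Wu, F.\ and Xin, Y.\ (2026). Estimating nonseparable selection models: A functional contraction approach. arXiv:2411.01799, version of October 2026.

\endgroup
\end{document}
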